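# A Short Convergence Proof for Quasi-Newton Trust-Region Methods With Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem for the two limited-memory trust-region methods of Brust, Marcia, and Petra. If the objective is continuously differentiable, the positive definite quasi-Newton matrices are bounded, and the threshold for accepting a step is positive, then every limit point of the iterates is first-order critical. The proof examines the record lows of one scalar, a weighted sum of the trust-region radius and the distance to the limit point. It needs neither a preliminary "lim inf" theorem nor a summation over iterations. The original algorithms also admit a zero threshold, and we show by example that the theorem is false in that case.

**Keywords** Linear Equality Constraints · Trust-Region Algorithm · Global Convergence · L-BFGS · Shape-Changing Norm

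## 1 Introduction

Consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad Ax=b, \tag{1}$$

in which $f$ is continuously differentiable and $A\in\mathbb R^{m\times n}$ has rank $m$. Let $P$ be the orthogonal projector onto $\mathrm{Null}(A)$, let $\|\cdot\|$ be the Euclidean norm, and put $\pi(x)=\|P\nabla f(x)\|$. A feasible point $x$ is *first-order critical* if $\pi(x)=0$.

Brust, Marcia, and Petra [1] solve (1) by two L-BFGS trust-region methods. Their Algorithm 1 uses the Euclidean norm, and their Algorithm 2 uses the shape-changing norm of [3]. Their main result [1, Theorem 2] states that all limit points of either method are first-order critical. It assumes that $f$ is twice continuously differentiable and bounded below, that $\nabla^2 f$ is bounded above, and that the eigenvalues of the quasi-Newton matrices lie in a fixed interval $[c_l,c_u]\subset(0,\infty)$.

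### 1.1 Existing proofs

The proof in [1] verifies a sufficient decrease condition in three lemmas, one for each type of step. It then invokes the theory of Conn, Gould, and Toint [4, Sec. 12.2].

That theory descends from work of Powell [11] and of Shultz, Schnabel, and Byrd [13], among others, and has two stages. The first proves that the criticality measure has lower limit zero. The second excludes noncritical limit points by summing step lengths along each passage from a large gradient to a small one, and comparing the sum with the decrease in $f$. A compact version is [10, Theorems 4.5 and 4.6]. The recent analysis of Rieussec and Bastin [12, Theorems 3.2 and 2.4] retains both stages.

Three other arguments are close to ours. Fletcher [7, Theorem 5.1.1] argues directly along a subsequence of shrinking radii, but obtains only one critical limit point. Resetting the radius after successful steps lets one treat each limit point directly, but changes the algorithm (see the discussion in [9]). Finally, for a derivative-free method, Demirci et al. [6] show that the gradient tends to zero along the iterations that reduce the radius. They reach the other iterations through the geometric growth of the radius between reductions. We exploit the same growth.

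### 1.2 Paper contribution

We replace both stages by one observation. Near a noncritical point $x^*$, a short step enlarges the radius by a fixed factor. With suitable weights, this enlargement outweighs any movement toward $x^*$, so the pair (iterate, radius) cannot approach $(x^*,0)$. If $x^*$ were a limit point, the decrease of $f$ would force it to do so.

The argument compares only two consecutive trials, treats all three types of step together, and cites no other result. Its two estimates, inequality (4) and Lemma 1, are standard and are proved here. The new element, to our knowledge, is the choice of subsequence by the record lows of the quantity (5). Second derivatives, a lower bound on $f$, and the constant $c_l$ are not needed. Unlike the classical theory, we do use that the radius is strictly enlarged after good boundary steps, as it is in both algorithms.

One hypothesis needs comment. The pseudocode in [1] allows any acceptance threshold $c_1\ge0$, whereas the theory invoked there requires a positive one. (The sequel [2, Sec. 5.4] takes $c_1>0$.) We prove the theorem for every $c_1>0$ and disprove it for $c_1=0$.

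### 1.3 Outline

Section 2 recalls the algorithms. Section 3 contains the proof. Section 4, which the proof does not use, gives the example for $c_1=0$, and Section 5 concludes. Appendix A checks that the formulas in [1] produce the steps described in Section 2, and also covers inexact Newton solves.

## 2 Background

### 2.1 The two algorithms

Both methods start from a feasible $x_0$ and a radius $\Delta_0>0$, with parameters $c_1\ge 0$ and $0<c_2,\dots,c_6<1<c_7$. We let $k$ count *trial* steps, so a rejected trial repeats the current point. Write $g_k=\nabla f(x_k)$ and $\pi_k=\pi(x_k)$. The methods stop at a critical point, so $\pi_k>0$ at every trial.

Given the positive definite quasi-Newton matrix $B_k$, the trial step $s_k$ solves

$$\underset{s}{\text{minimize}}\ \ Q_k(s)=g_k^Ts+\tfrac12 s^TB_ks\quad\text{subject to}\quad As=0,\ \ \|s\|_k\le\Delta_k . \tag{2}$$

In Algorithm 1, $\|s\|_k=\|s\|$. In Algorithm 2, $\|s\|_k=\max(\|U_\parallel^Ts\|_\infty,\|U_\perp^Ts\|)$ for an orthogonal matrix $[U_\parallel\ U_\perp]$ that depends on $k$. In both cases, with $\kappa=\sqrt n$,

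$$\|s\|_k\le\|s\|\le\kappa\|s\|_k . \tag{3}$$

The trial is judged by the ratio

$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{-Q_k(s_k)} .$$

The following rules, applied in order, produce $x_{k+1}$ and $\Delta_{k+1}$.

1. If $\rho_k\le c_2$, reduce the radius to $\min(c_3\|s_k\|_k,\,c_4\Delta_k)$.
2. If $\rho_k>c_1$, accept the step: set $x_{k+1}=x_k+s_k$ and update the matrix. Otherwise keep the point and the matrix.
3. If the step was accepted, $\rho_k\ge c_6$, and $\|s_k\|_k$ is at least $c_5$ times the current radius, multiply the radius by $c_7$.

At each new point, the methods first try the *full step*, the minimizer of $Q_k$ on $\mathrm{Null}(A)$, provided its Euclidean length is at most $\Delta_k$. By (3), it then solves (2). If this first attempt is accepted, rule 1 is skipped. If not, the same step is processed by the rules above, and we count it once.

### 2.2 Properties of a trial

The theorem concerns runs with infinitely many iterates, that is, infinitely many accepted trials. In such a run the repetitions do not affect the set of limit points, and every trial has three properties.

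- **(P1)** $As_k=0$ and $\|s_k\|\le\kappa\Delta_k$. Moreover, $Q_k(s_k)\le Q_k(v)$ whenever $Av=0$ and $\|v\|_k\le\Delta_k$.
- **(P2)** $\Delta_{k+1}\ge \min(c_3,c_4)\,\|s_k\|/\kappa$.
- **(P3)** If $\|s_k\|_k\ge\Delta_k$ and $\rho_k>\max(c_2,c_6)$, then $\Delta_{k+1}=c_7\Delta_k$.

Property (P1) follows from (2) and (3). Property (P2) holds because $\Delta_{k+1}\ge\min(c_3\|s_k\|_k,c_4\Delta_k)$ in every case. For (P3), rule 1 does not apply, so a rejected trial would be repeated unchanged forever. The trial is therefore accepted, and rule 3 applies.

## 3 Convergence Analysis

Throughout this section we assume:

A. The function $f$ is continuously differentiable.

B. There is a constant $c_u$ with $\|B_k\|\le c_u$ for all $k$.

Taking $v=-tPg_k/\pi_k$ in (P1) gives

$$-Q_k(s_k)\ \ge\ t\pi_k-\tfrac12c_ut^2\qquad\text{for }0\le t\le\Delta_k. \tag{4}$$

In particular $Q_k(s_k)<0$. Hence $\rho_k$ is well defined, $f(x_k)$ is nonincreasing, and by (P2) the radii remain positive.

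### 3.1 Short steps near a noncritical point

**Lemma 1** *Suppose that $x_k\to x^*$ and $s_k\to0$ along a subsequence, where $\pi(x^*)>0$. Then along that subsequence $\|s_k\|_k\ge\Delta_k$ for all large $k$, and $\rho_k\to1$.*

*Proof* If $\|s_k\|_k<\Delta_k$, then $s_k$ is a local minimizer of $Q_k$ on $\mathrm{Null}(A)$, so $P(g_k+B_ks_k)=0$. But this vector tends to $P\nabla f(x^*)\neq0$. Thus $\Delta_k\le\|s_k\|_k$ for large $k$, and $\Delta_k\to0$.

Now (4) with $t=\Delta_k$ gives $-Q_k(s_k)\ge\frac12\pi(x^*)\Delta_k$ for large $k$. By the mean value theorem, $f(x_k+s_k)-f(x_k)=\nabla f(\xi_k)^Ts_k$ with $\xi_k\to x^*$. Since $\|s_k\|\le\kappa\Delta_k$,

$$|1-\rho_k|=\frac{|\nabla f(\xi_k)^Ts_k-Q_k(s_k)|}{-Q_k(s_k)}\le\frac{2\kappa}{\pi(x^*)}\,\bigl\|\nabla f(\xi_k)-g_k-\tfrac12B_ks_k\bigr\|\to0.\qquad\square$$

### 3.2 Convergence

**Theorem 1** *Suppose that Assumptions A and B hold and that $c_1>0$. Then every limit point of an infinite sequence of iterates generated by Algorithm 1 or Algorithm 2 is first-order critical.*

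*Proof* A limit point $x^*$ is feasible because every $x_k$ is. Suppose that $\pi(x^*)>0$, and define

$$d_k=(c_7-1)\,\|x_k-x^*\|+\kappa\,\Delta_k>0. \tag{5}$$

We first show that $\inf_k d_k=0$. Each iterate is left by an accepted trial, so $x_k\to x^*$ along a subsequence of accepted trials. For these trials, (4) with $t=\min(\Delta_k,\pi_k/c_u)$ gives

$$f(x_k)-f(x_{k+1})\ \ge\ \tfrac12c_1\pi_k\min(\Delta_k,\pi_k/c_u).$$

The left side tends to zero, because the monotone sequence $f(x_k)$ converges to $f(x^*)$. Since $\pi_k\to\pi(x^*)>0$ along the subsequence, $\Delta_k\to0$ and $d_k\to0$ along it.

A positive sequence with infimum zero has infinitely many record lows, and they tend to zero. So there is a subsequence along which

$$d_{k+1}<d_k\qquad\text{and}\qquad d_{k+1}\to0. \tag{6}$$

Along it, $x_{k+1}\to x^*$ and $\Delta_{k+1}\to0$. Then $s_k\to0$ by (P2), and hence $x_k\to x^*$. Lemma 1 and (P3) give $\Delta_{k+1}=c_7\Delta_k$ for all large $k$ in this subsequence. Since $\|x_{k+1}-x_k\|\le\|s_k\|\le\kappa\Delta_k$, the triangle inequality yields

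$$d_{k+1}-d_k\ \ge\ (c_7-1)\bigl(\kappa\Delta_k-\|s_k\|\bigr)\ \ge\ 0,$$

which contradicts (6). $\square$

*Remark 1* If $c_1\le c_2$, the methods cannot stall at a noncritical point. Endless rejections would give $s_k\to0$ by rule 1. Lemma 1, which uses only (P1), would then give $\rho_k\to1>c_1$.

*Remark 2* If in addition $f$ is bounded below and $\nabla f$ is uniformly continuous, the proof of Theorem 1 gives the textbook conclusion $\pi_k\to0$. Suppose that $\pi_k\ge\epsilon>0$ infinitely often, and replace $\|x_k-x^*\|$ in (5) by the distance from $x_k$ to $\{x:\pi(x)\ge\epsilon\}$. The lower bound on $f$ gives $f(x_k)-f(x_{k+1})\to0$. Uniform continuity supplies the two facts that Lemma 1 draws from $x_k\to x^*$, namely $\liminf\pi_k>0$ and $\nabla f(\xi_k)-g_k\to0$ along the subsequence.

## 4 Nonconvergence with a Zero Threshold

Yuan [14] showed that a trust-region method accepting every decrease of $f$ can have noncritical limit points. Here we need an example that follows the L-BFGS updates and the initialization of [1], which is $\Delta_0=\|x_0\|$ and $B_0=\pi_0I$. On a line, L-BFGS is the secant method, which is known to have cycles of period four [8]. We let the iterates approach such a cycle geometrically, in the spirit of Dai's line-search example [5].

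**Proposition 1** *Let $c_1=0$, $n\ge2$, and $m=1$. There are an instance of (1), with $f$ smooth and with $f$ and $\nabla^2f$ bounded, and a feasible $x_0$ with the following property. For every sufficiently small stopping tolerance, both algorithms generate a bounded infinite sequence with no critical limit point, while the eigenvalues of $B_k$ stay in a compact subset of $(0,\infty)$.*

*Proof* Let $\tau=(1+\sqrt5)/2$. Define sequences of period four by

$$(a_0,\dots,a_3)=(\tau^3,1,-\tau^3,-1),\qquad(p_0,\dots,p_3)=(\tau,1,-\tau,-1).$$

For $z$ in a small complex disc about $0$, put

$$t_k(z)=a_k(1+10^{-k}z),\qquad r_k(z)=\frac{t_{k+1}(z)-t_k(z)}{t_{k+1}(z)-t_{k-1}(z)},\qquad q_k(z)=p_k\prod_{i>k}\frac{r_i(0)}{r_i(z)},$$

where $r_k$ is defined for $k\ge1$. The $i$th factor is $1+O(10^{-i}|z|)$. Hence $q_k$ is analytic, real for real $z$, and equal to $p_k+O(|z|)$ uniformly in $k$. The identities $\tau^3+1=2\tau^2$ and $\tau^3-1=2\tau$ give $r_k(0)=p_k/p_{k-1}$. Therefore $q_k/q_{k-1}=r_k$, which rearranges to the secant recursion

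$$t_{k+1}=t_k-\frac{q_k}{\beta_k},\qquad\beta_k=\frac{q_k-q_{k-1}}{t_k-t_{k-1}}. \tag{7}$$

Define a real function $h$ near $a_i$, for $0\le i\le3$, by $h(a_i)=0$ and $h'(t_i(z))=q_i(z)$. Using cutoff functions, extend it to a smooth function on $\mathbb R$ with compact support. We have $t_{k+4}(z)=t_k(10^{-4}z)$ and $q_{k+4}(z)=q_k(10^{-4}z)$. So for small real $z$, uniformly in $k$,

$$h'(t_k)=q_k,\qquad h(t_k)=a_kp_k10^{-k}z\,(1+O(z)).$$

The products $a_kp_k$ alternate between $\tau^4<10$ and $1$. At $z=0$, the slopes $\beta_k$ alternate between $1/(2\tau^2)$ and $1/2$, and the lengths $|t_{k+1}-t_k|$ alternate between $2\tau$ and $2\tau^2$. We can therefore fix $z>0$ so small that, with $\lambda=t_0-t_1>0$, for all $k$,

$$h(t_{k+1})<h(t_k),\qquad \tfrac16\le\beta_{k+1}\le1,\qquad |t_{k+1}-t_k|<2\lambda,\qquad |q_k-p_k|\le\tfrac12 .$$

Take $f(x)=h(\lambda e_1^Tx)$ with the constraint $e_n^Tx=2$. We show by induction that the iterates are

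$$x_k=(t_k/\lambda)\,e_1+2e_n ,$$

where the case $k=0$ defines $x_0$. The first full step is $-e_1=x_1-x_0$. For $k\ge1$, all stored steps and gradient differences are multiples of $e_1$. The secant equation then gives

$$B_k=\mathrm{diag}(\lambda^2\beta_k,\gamma_k,\dots,\gamma_k).$$

The scaling $\gamma_k$ equals $\lambda^2\beta_k$ by the formula in [1, Sec. 2.1], or its reciprocal by the formula in the pseudocode. Either way the eigenvalues are bounded as claimed. Since $g_k=\lambda q_ke_1$, the full step is $x_{k+1}-x_k$ by (7).

Each full step has length less than $2\le\Delta_0$ and decreases $f$. It is thus accepted at the first attempt, and the radius is never reduced. Finally, the iterates are bounded and $\pi_k=\lambda|q_k|\ge\lambda/2$. So a small stopping tolerance is never met, and no limit point is critical. $\square$

## 5 Conclusion

For a continuously differentiable objective, bounded quasi-Newton matrices, and a positive acceptance threshold, the limit points of both methods of [1] are critical. The proof consists of one comparison with a projected gradient step, the mean value theorem, and the triangle inequality at the record lows of (5). The requirement of a positive threshold cannot be dropped.

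## Appendix A. The Step Formulas

We drop the index $k$. The steps in [1] are computed from

$$V(\sigma)=H-HA^T(AHA^T)^{-1}AH,\qquad H=(B+\sigma I)^{-1},\quad\sigma\ge0,$$

and the compact representations there serve to evaluate this matrix. Let the columns of $Z$ be any orthonormal basis of $\mathrm{Null}(A)$. From $AV(\sigma)=0$ and $Z^T(B+\sigma I)V(\sigma)=Z^T$ we obtain

$$V(\sigma)=Z(Z^TBZ+\sigma I)^{-1}Z^T. \tag{8}$$

**Euclidean norm.** By (8), $s(\sigma)=-V(\sigma)g$ minimizes $Q(v)+\frac\sigma2\|v\|^2$ on $\mathrm{Null}(A)$. Hence

$$Q(s(\sigma))\le Q(v)\qquad\text{whenever } Av=0\text{ and }\|v\|\le\|s(\sigma)\|. \tag{9}$$

Algorithm 1 takes the full step $s(0)$ if $\|s(0)\|\le\Delta$. Otherwise it takes $s(\sigma^*)$, where $\|s(\sigma^*)\|=\Delta$. Either step solves (2). Here we follow Sections 2.2, 4, and 6.2 of [1], in which $\sigma\ge0$ and root finding is used only if $\|s(0)\|>\Delta$. The pseudocode omits this test.

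**Shape-changing norm.** The columns of $[U_\parallel\ U_\perp]$ are eigenvectors of $V(0)$. The first $m$ columns of $U_\parallel$ span $\mathrm{Range}(A^T)$, and the columns of $U_\perp$ share one eigenvalue. Take the last $n-m$ columns as $Z$. By (8), $Z^TBZ$ is then diagonal.

Thus (2) splits into independent problems: minimize $w^Tu+\frac\mu2\|u\|^2$ subject to $\|u\|\le\Delta$. Here $u$ is a single coordinate or the whole $U_\perp$ block, $w$ is the matching part of $Z^Tg$, and $\mu>0$. The solution is $u=-\min(1/\mu,\Delta/\|w\|)\,w$, with $u=0$ if $w=0$. These are formulas (35) and (36) of [1].

**Inexact Newton solves.** The analysis in [1] takes $\sigma^*$ to be exact. The pseudocode applies Newton's method to $\phi(\sigma)=1/\|s(\sigma)\|-1/\Delta$ from $\sigma=0$, and stops once $|\phi|\le\varepsilon$ or after $i_{\max}\ge1$ steps. Theorem 1 covers this variant too under the hypotheses of [1], namely $c_lI\preceq B\preceq c_uI$, $f\ge k_-$, and $\nabla^2f\preceq k_+I$ with $k_+>0$. It suffices to verify (P1) with a larger $\kappa$, since (P2) and (P3) then follow as before.

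The function $\phi$ is increasing and concave on $[0,\infty)$, by [4, Lemma 7.3.1] applied to $Z^TBZ$. So the Newton iterates increase and remain in $[0,\sigma^*]$. Hence $\|s(\sigma)\|\ge\Delta$, and (9) gives the comparison in (P1). It remains to bound the length of the step.

Suppose that at least one Newton step is taken. We have

$$\phi'(0)=\frac{s(0)^TV(0)s(0)}{\|s(0)\|^3}\le\frac{1}{c_l\|s(0)\|},$$

so $\sigma\ge-\phi(0)/\phi'(0)\ge c_l(\|s(0)\|/\Delta-1)$. By (8),

$$\|s(\sigma)\|\le\frac{\|Pg\|}{c_l+\sigma}\le\frac{c_u\|s(0)\|}{c_l+\sigma}\le\frac{c_u}{c_l}\,\Delta .$$

If no Newton step is taken, then $|\phi(0)|\le\varepsilon$, and so

$$\|s(0)\|\le(1+\varepsilon\|s(0)\|)\Delta\le(1+\varepsilon\|Pg\|/c_l)\Delta .$$

The last factor is bounded over the whole run, because

$$k_-\le f(x-Pg/k_+)\le f(x_0)-\frac{\|Pg\|^2}{2k_+}.$$

## References

1. J. J. Brust, R. F. Marcia, and C. G. Petra. Large-scale quasi-Newton trust-region methods with low-dimensional linear equality constraints. *Comput. Optim. Appl.*, 74:669–701, 2019. Numbering follows the preprint LLNL-JRNL-755231.
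2. J. J. Brust, R. F. Marcia, C. G. Petra, and M. A. Saunders. Large-scale optimization with linear equality constraints using reduced compact representation. *SIAM J. Sci. Comput.*, 44, 2022. arXiv:2101.11048.
3. O. Burdakov, L. Gong, S. Zikrin, and Y.-X. Yuan. On efficiently combining limited-memory and trust-region techniques. *Math. Program. Comput.*, 9:101–134, 2017.
4. A. R. Conn, N. I. M. Gould, and P. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.
5. Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM J. Optim.*, 13:693–701, 2002.
6. F. Demirci, L. Sabug Jr., U. Fasel, and E. C. Kerrigan. Quadratic envelope search for evaluation-efficient derivative-free optimization. arXiv:2611.38216, 2026.
7. R. Fletcher. *Practical Methods of Optimization*. Wiley, Chichester, 2nd edition, 1987.
8. A. Garijo and X. Jarque. Global dynamics of the real secant method. *Nonlinearity*, 32(11):4557–4578, 2019.
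9. P. Manns. Convergence of trust-region algorithms in metric spaces. arXiv:2412.11991, 2024.
10. J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, New York, 2nd edition, 2006.
11. M. J. D. Powell. Convergence properties of a class of minimization algorithms. In *Nonlinear Programming 2*, pages 1–27. Academic Press, 1975.
12. J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202, 2026.
13. G. A. Shultz, R. B. Schnabel, and R. H. Byrd. A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. *SIAM J. Numer. Anal.*, 22:47–67, 1985.
14. Y.-X. Yuan. An example of non-convergence of trust region algorithms. In *Advances in Nonlinear Programming*, pages 205–215. Kluwer, 1998.
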